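# Initial-Value Privacy of Linear Networks with Finite-Precision Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the generic initial-value privacy of a linear time-invariant network survives when its edge weights have finite precision. Wang, Manchester, Trumpf and Shi showed that, for a given public disclosure set, almost all real weights give the same verdict on the privacy of a node. We restrict the weights to nonzero fractions with $b$-bit numerators and denominators, and let the eavesdropper choose further nodes to be disclosed after seeing them. First, we prove that for $n$ nodes and $1\le l\le n/\log^4 n$, the worst-case precision needed to retain generic privacy against $l$ further disclosures is $\Theta(l\log(n/l))$ bits per weight. Next, for any fixed $\varepsilon\in(0,1)$ and all large $n$, we construct an acyclic network with bounded degrees, one sensor and a large fixed public set, in which exposing a certain node generically takes at least $n^{1-\varepsilon}$ further disclosures. For every $b$ and every choice of $b$-bit weights, $b\,n^{o(1)}$ further disclosures expose it. For $b\le n^{1-\varepsilon}$ this is optimal up to a factor $n^{o(1)}$. Finally, for each $b\le n$ we give a network with no public nodes, and no degree bound, for which the two numbers are at least $n^{1-\varepsilon}$ and at most $\sqrt{bn}\,n^{o(1)}$.

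## 1 Introduction

In networked control and distributed computation, the private data of a participant often enter the dynamics as an initial state. The outputs of the network then carry information about these data. One way to protect them is to keep them outside the observable part of the system, either by designing the communication graph [2] or by perturbing the released signals [3]. Unlike protection by independent noise, this cannot be averaged away over repeated runs.

Wang, Manchester, Trumpf and Shi [1] developed this idea under the name of intrinsic initial-value privacy. Their eavesdropper knows the system matrices, arbitrarily many output trajectories, and the initial values on a public disclosure set. They characterized the privacy of each node by a rank condition. They also proved that it is generic: the graph decides it for all weights outside a set of measure zero, so it can be tested with random real weights.

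An implemented network has weights of finite precision, and these form a set of measure zero themselves. For a single disclosure set this is harmless, since $O(\log n)$ random bits per weight reproduce generic privacy with high probability. However, an eavesdropper who knows the weights can decide which nodes to corrupt accordingly. The designer then needs one choice of weights that works for many disclosure sets at once.

In this paper, we determine how far the genericity theorem of [1] extends to this situation. Weights are nonzero fractions with $b$-bit numerators and denominators. The protection of a node is measured by its *exposure number*, the least number of disclosures, beyond a given public set, that destroy its privacy. The contributions are as follows.

- For $1\le l\le n/\log^4n$, the worst-case word length needed to keep a generic exposure number above $l$ is $\Theta(l\log(n/l))$. The worst case is over graphs, public sets and protected nodes.
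- At short word lengths, nearly all of the generic protection can be lost. For fixed $\varepsilon$ and large $n$, there is a network with a large public set whose generic exposure number is at least $n^{1-\varepsilon}$, while for every $b$, all $b$-bit weights give at most $b(\log n)^{O(\log\log n)}$. Conversely, in every network some $b$-bit weights give at least the smaller of the generic value and $b/\log(n+1)-2$. In the worst case, one bit of precision therefore buys protection against one disclosure, up to a factor $n^{o(1)}$.
- A polynomial loss persists when no node is public in advance, if degrees are unrestricted. In particular, the worst-case word length needed to attain the generic exposure number is still $n^{1-o(1)}$.

Section 2 defines the problem and reviews earlier work. Section 3 finds the word length that generic privacy requires, and Section 4 quantifies the loss at shorter word lengths. Section 5 concludes. The proofs are collected in the Appendix.

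**Notations.** Logarithms are to base two. The norm $\|\cdot\|$ is the maximum norm, and $\mathbf e_k$ is the $k$-th unit vector. A form is a homogeneous polynomial. Algebraic independence is over $\mathbb Q$. The minimum of an empty set is $\infty$.

## 2 Problem Statement

### 2.1 Exposure Numbers and Word Length

Consider the system
$$
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\boldsymbol\nu_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\boldsymbol\omega_t \tag{1}
$$
on the node set $\mathrm V=\{1,\dots,n\}$. The noises have zero mean, and their law does not depend on $\mathbf x_0$. A *structure* consists of an interaction graph and a sensing graph, which specify the entries of $\mathbf A$ and $\mathbf C$ that may be nonzero. An edge $j\to k$ corresponds to the entry $a_{kj}$. A *configuration* $\theta$ assigns a weight to every edge of both graphs.

Following [1], node $i$ is *private* with respect to $\mathrm Q\subseteq\mathrm V\setminus\{i\}$ if every initial state can be changed at $i$, and left unchanged on $\mathrm Q$, without changing the law of $(\mathbf y_t)_{t=0}^T$. Here $T\ge n-1$. Otherwise $\mathrm Q$ *exposes* $i$.

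Call $\mathbf x\in\mathbb R^n$ *silent* if $\mathbf C\mathbf A^t\mathbf x=0$ for all $t\ge0$. The silent vectors form the kernel of the observability matrix $\mathbf O_{ob}=[\mathbf C;\mathbf C\mathbf A;\dots;\mathbf C\mathbf A^{n-1}]$. Changing the initial state translates the output trajectory, so two initial states give the same law exactly when their difference is silent. Hence, as in [1, Theorem 2],
$$
i\text{ is private w.r.t. }\mathrm Q\iff\text{some silent }\mathbf x\text{ vanishes on }\mathrm Q\text{ and has }x_i\ne0. \tag{2}
$$

An *instance* is a structure together with a public set $\mathrm P\subset\mathrm V$ and a node $i\notin\mathrm P$.

**Definition 1.** The *exposure number* of an instance at the configuration $\theta$ is
$$
\mathbf I(\theta)=\min\{|\mathrm S|:\ \mathrm S\subseteq\mathrm V\setminus(\mathrm P\cup\{i\}),\ \ \mathrm P\cup\mathrm S\text{ exposes }i\}.
$$

Condition (2) depends only on which minors of $\mathbf O_{ob}$ vanish, and these minors are integer polynomials in $\theta$. Thus $\mathbf I(\theta)$ has the same value at all configurations with algebraically independent weights. Such configurations have full measure. We call this value the *generic exposure number* $\mathbf I^g$. It is the protection predicted by [1, Theorems 3 and 4].

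**Definition 2.** For an integer $b\ge1$, a configuration is a *$b$-bit configuration* if every weight equals $p/q$ for some integers $p,q$ with $1\le|p|,q\le2^b$.

**Remark 1.** Zero weights are excluded because they change the graph: a designer who could delete edges would simply disconnect the sensors. Definition 2 includes fixed-point weights. A floating-point weight $p2^e$ with $1\le|p|\le2^{b_1}$ and $|e|\le b_2$ counts as having $b_1+b_2$ bits. So $b$ accounts for the range of the exponent, not the length of its binary code.

### 2.2 An Illustrative Example

**Example 1.** Let $n\ge3$, $\mathbf A=0$, $\mathrm P=\emptyset$ and $i=1$. Take two sensors, with
$$
\mathbf C=\begin{bmatrix}c_{11}&c_{12}&\cdots&c_{1n}\\0&c_{22}&\cdots&c_{2n}\end{bmatrix}
$$
and all displayed weights nonzero. Node 1 is private exactly when two undisclosed nodes $j\ge2$ have different ratios $c_{1j}/c_{2j}$. If the most frequent ratio occurs $k$ times, then $\mathbf I(\theta)=n-1-k$.

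So $\mathbf I^g=n-2$, whereas unit weights give $\mathbf I(\theta)=0$. This failure is easy to repair. Weights from $\{1,2\}$ already achieve $\lfloor2(n-1)/3\rfloor$, and $O(\log n)$ bits achieve the generic value. ∎

The example suggests that a few well-chosen bits always recover most of the generic protection. The results below show that this is false.

### 2.3 Related Works

Generic rank arguments in control go back to Lin [4]. Sundaram and Hadjicostis [5] studied structural controllability and observability with weights from a finite field, and showed that moderately large fields suffice for these properties. Each of them is a single rank condition, as is privacy with respect to one disclosure set. We know of no earlier lower bound on the precision that initial-value privacy requires.

The closest lower bounds come from maximally recoverable codes, where one choice of coefficients must satisfy many generic rank conditions [6]. Kane, Lovett and Rao [7] proved that some code topologies need exponentially large finite fields. Their argument bounds the order of a group of edge labels in which no simple cycle has a trivial alternating product. It does not force long rational labels, since distinct primes of logarithmic length satisfy that condition. Our bounds concern rational weights, and Theorem 3 also measures how much protection is lost.

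Theorem 3 shares a secret through the values of a polynomial, as in Shamir's scheme [8]. To attack the scheme, we recover the value at a large integer point from a few values on a small grid. Kedlaya and Umans [9] reduce polynomial evaluation to small grids by Chinese remaindering, which is not linear over the reals. Bhargava, Ghosh, Kumar and Mohapatra [10] do so linearly in small characteristic, by repeatedly interpolating along curves built from the digits of the point. Lemma 2 is an integer analogue of their method, with digits split as in Toom's multiplication algorithm [11]. The gadget in Theorem 2 adapts the familiar encoding of subset sums by spike matroids [12]. For routing we use the theorem of Beneš [13].

## 3 Word Length Required for Generic Privacy

### 3.1 A sufficient word length

We begin with the benchmark for our lower bounds. It follows from the Schwartz–Zippel lemma and a union bound.

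**Theorem 1.** *Consider an instance with $n$ nodes and an integer $0\le l<\mathbf I^g$. Draw the weights independently and uniformly from $\{k2^{-b}:k=1,\dots,2^b\}$. Then*
$$
\mathbb P\big(\mathbf I(\theta)\le l\big)\le n^2\,2^{-b}\sum_{k=0}^{l}\binom nk. \tag{3}
$$
*Consequently, for every $b\geq 1$ some $b$-bit configuration satisfies*
$$
\mathbf I(\theta)\ge\min\Big\{\mathbf I^g,\ \frac b{\log(n+1)}-2\Big\}. \tag{4}
$$
*If $b>n+2\log n$, some $b$-bit configuration satisfies $\mathbf I(\theta)\ge\mathbf I^g$.*

**Remark 2.** The case $l=0$ shows that $O(\log n)$ bits suffice when the disclosure set is fixed before the weights. Any larger requirement is due to the eavesdropper moving second.

### 3.2 Networks that simulate linear circuits

The weights of a structure are independent parameters, so a structure cannot directly prescribe a coefficient such as $1$. Time invariance supplies a substitute, because each weight is reused at every step.

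A *linear circuit* of size $s$ with parameters $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$ is a list of $s$ real registers. Each register $u$ is an input, or is obtained from earlier registers by one of the rules
$$
u=u'+u'',\qquad u=u'-u'',\qquad u=\xi_ju'.
$$
One register is the *secret*, and some of the others are *shares*. A *run* is an assignment of values that obeys all the rules. Let $\mu(\boldsymbol\xi)$ be the least size of a set of shares whose vanishing forces the secret to vanish in every run. Since zero is available as $u-u$, multiplication by an integer $y$ takes $O(|y|+1)$ registers.

Call a structure *elementary* if its interaction graph is acyclic, all in-degrees and out-degrees are at most five, and it has one sensor, which reads one node.

**Proposition 1.** *Consider a linear circuit of size $s\ge2$ with $1\le M\le s$ parameters. There are an instance with an elementary structure on $O\big(s(M+\log s)\log^2s\big)$ nodes, and a map $\theta\mapsto\boldsymbol\xi(\theta)$ on configurations with nonzero weights, with the following properties.*

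*(i) If $\theta$ is a $b$-bit configuration, each $\xi_j(\theta)$ is a fraction whose numerator and denominator are at most $2^{6b}$ in absolute value. Moreover, $\mathbf I(\theta)\le\mu(\boldsymbol\xi(\theta))$.*

*(ii) If the weights are algebraically independent, so are $\xi_1(\theta),\dots,\xi_M(\theta)$. Moreover, $\mathbf I(\theta)\ge\min\{\mu(\boldsymbol\xi(\theta)),s\}$.*

**Remark 3.** In these instances the nodes outside $\mathrm P$ have no incoming edges and can be viewed as users. The public set is large and consists of relays and delay registers, which one may think of as initialized to zero. The eavesdropper may disclose any user other than $i$.

### 3.3 A matching lower bound

Let $b^*(n,l)$ be the least $b$ such that every instance with at most $n$ nodes and $\mathbf I^g>l$ has a $b$-bit configuration with $\mathbf I(\theta)>l$.

**Theorem 2.** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all integers $1\le l\le n/\log^4n$,*
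$$
c_1\,l\log(n/l)\le b^*(n,l)\le c_2\,l\log(n/l).
$$
*The lower bound is attained by instances with elementary structures.*

In this range, no method of designing weights improves on the worst-case word length of random sampling by more than a constant factor.

## 4 Loss of Privacy at Short Word Lengths

Theorem 2 leaves open the possibility that short words cost only a small part of the generic exposure number, as in Example 1. This section rules that out.

### 4.1 Networks with a public set

The following is the main result.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $n$, some instance with an elementary structure on $n$ nodes has both of the following properties.*

*(i) Its generic exposure number satisfies $\mathbf I^g\ge n^{1-\varepsilon}$.*

*(ii) For every $b\ge1$ and every $b$-bit configuration $\theta$,*
$$
\mathbf I(\theta)\le b\,(\log n)^{C\log\log n}. \tag{5}
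$$

**Remark 4.** Both parts are nearly extremal. A finite exposure number is always less than $n$. By (4), the right side of (5) cannot be lowered by more than a factor $n^{o(1)}$ for any $b\le n^{1-\varepsilon}$. One network serves for all $b$. With polylogarithmic word length, its exposure number falls from at least $n^{1-\varepsilon}$ to $n^{o(1)}$, however the weights are chosen.

**Remark 5.** The network hides a form $F$ with many coefficients. Disclosures reveal values of $F$ on a small integer grid, while node $i$ holds $F(1,\boldsymbol\xi(\theta))$. Recovering the value at an algebraically independent point takes as many grid values as $F$ has coefficients. A rational point, in contrast, lies on a low-degree curve through integer points with far fewer digits, and repeating this reduction leads to the grid. The eavesdropper finds the nodes to disclose from the digits of $\boldsymbol\xi(\theta)$.

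### 4.2 Networks without a public set

The eavesdropper can also be charged for the relays.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $n$ and all integers $1\le b\le n$. Some instance with $n$ nodes, an acyclic interaction graph, one sensor and $\mathrm P=\emptyset$ has $\mathbf I^g\ge n^{1-\varepsilon}$, while every $b$-bit configuration satisfies*
$$
\mathbf I(\theta)\le\sqrt{bn}\,(\log n)^{C\log\log n}.
$$

**Remark 6.** Here the structure depends on $b$, and its degrees are not bounded. Take $\varepsilon<1/3$ and $b=\lfloor n^{1-3\varepsilon}\rfloor$. Then $\mathbf I(\theta)<\mathbf I^g$ for all $b$-bit configurations when $n$ is large. Together with Theorem 1, this shows that the worst-case word length needed to reach $\mathbf I^g$ is $n^{1-o(1)}$ even for $\mathrm P=\emptyset$.

## 5 Conclusions

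We have examined generic initial-value privacy when weights are short nonzero fractions and disclosures are chosen after the weights. For $l\le n/\log^4n$, retaining privacy against $l$ disclosures takes $\Theta(l\log(n/l))$ bits per weight in the worst case. On suitable networks with a public set, the word length determines the attainable protection up to a factor $n^{o(1)}$ throughout the range $b\le n^{1-\varepsilon}$. These are worst-case statements about specially built networks. We have not determined whether the factor in (5) can be made polylogarithmic, or whether $\sqrt{bn}$ in Theorem 4 can be reduced towards $b$.

## Appendix A. Proof of Theorem 1

Fix $\mathrm S$ with $|\mathrm S|\le l$, and put $\mathrm Q=\mathrm P\cup\mathrm S$. By (2), node $i$ is private exactly when column $i$ of $\mathbf O_{ob}$ lies in the span of the columns outside $\mathrm Q\cup\{i\}$.

Let $\rho$ be the generic rank of the columns outside $\mathrm Q$. Since $l<\mathbf I^g$, the columns outside $\mathrm Q\cup\{i\}$ have a $\rho\times\rho$ minor $f$ that is a nonzero polynomial in $\theta$. We take $f=1$ if $\rho=0$. The rank of the columns outside $\mathrm Q$ never exceeds $\rho$, so $i$ is private whenever $f(\theta)\ne0$.

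The entries of $\mathbf O_{ob}$ have degree at most $n$, so $\deg f\le n^2$. The Schwartz–Zippel lemma [14] says that a nonzero polynomial of degree $d$, evaluated at independent uniform elements of an $N$-element set, vanishes with probability at most $d/N$. Summing over $\mathrm S$ gives (3).

The right side of (3) is at most $(n+1)^{l+2}2^{-b}$. Taking for $l$ the largest integer strictly below the minimum in (4) proves (4). If this integer is negative, there is nothing to prove. The right side of (3) is also at most $n^22^{n-b}$. The last assertion follows by taking $l=\min\{\mathbf I^g-1,n\}$, since $\mathbf I(\theta)>n$ means $\mathbf I(\theta)=\infty$. ∎

## Appendix B. Proof of Proposition 1

We use the following classical result twice.

**Lemma 1** (Beneš [13]). *Every permutation of $\{0,1\}^D$ is a composition of $2D-1$ permutations, associated in order with the coordinates $1,2,\dots,D,\dots,2,1$. Each factor exchanges some pairs of points that differ only in its coordinate, and fixes all other points.*

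**Step 1: removing unit coefficients.** Let $\alpha,\beta$ be any nonzero reals. Introduce an unknown $o$ with the condition $o=0$. Rewrite each subtraction $u=u'-u''$ as $u'=u+u''$. Then replace each equation $u=u'+u''$ by
$$
u'=\alpha v'+\beta o,\qquad u''=\alpha o+\beta v'',\qquad u=\alpha v'+\beta v'',
$$
where $v',v''$ are new unknowns. Keep the equations $u=\xi_ju'$.

The resulting system has $O(s)$ equations and unknowns, and its pattern does not depend on $\alpha,\beta$. The restrictions of its solutions to the registers are exactly the runs.

**Step 2: placing the equations on a lattice.** Choose $D\ge2$ with $2^D=O(s)$ such that $2^{D-2}$ is at least the number of equations plus the number of unknowns. Put
$$
\Lambda=\{0,1\}^D\times\{0,1\}\times\{0,\dots,6D-3\}\subset\mathbb Z^{D+2},\qquad K=D+3+M.
$$
For a function $\eta:\Lambda\to\mathbb R$, consider $K$ types of equation at a point $p$:
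$$
\begin{aligned}
\eta(p)&=\eta(p+\mathbf e_k)&&\text{(type }k,\ 1\le k\le D+2),\\
\eta(p)&=\alpha\,\eta(p+\mathbf e_1)+\beta\,\eta(p+\mathbf e_2)&&\text{(type }D+3),\\
\eta(p)&=\xi_j\,\eta(p+\mathbf e_1)&&\text{(type }D+3+j,\ 1\le j\le M).
\end{aligned}\tag{6}
$$
We will declare some of them *active*, always with all their points in $\Lambda$.

Partition the face $\{0,1\}^D\times\{0\}\times\{0\}$ into squares $\{p,p+\mathbf e_1,p+\mathbf e_2,p+\mathbf e_1+\mathbf e_2\}$. Give each unknown its own square. Label the corner $p$ of that square with the unknown, and call it the *home* of the unknown. Give each equation other than $o=0$ its own square too. Activate the corresponding type at its corner $p$, and label the two or three points involved with the corresponding unknowns.

We now connect equally labelled points. Choose a permutation of $\{0,1\}^D$ that sends the points of each label to consecutive vertices of a Hamiltonian path of the cube. Factor it by Lemma 1. Each factor is realized by lattice paths from a level $h$ of the last coordinate to the level $h+3$. A fixed point moves straight up. An exchanged pair $q,q'$ follows the two paths
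$$
\begin{aligned}
&(q,0,h),\ (q,1,h),\ (q',1,h),\ (q',1,h+1),\ (q',1,h+2),\ (q',0,h+2),\ (q',0,h+3);\\
&(q',0,h),\ (q',0,h+1),\ (q,0,h+1),\ (q,0,h+2),\ (q,0,h+3).
\end{aligned}
$$
Concatenation gives $2^D$ vertex-disjoint paths from level $0$ to level $6D-3$. Keep those that start at labelled points, and join the ends of equally labelled paths along the Hamiltonian path. This gives disjoint trees, one for each unknown. For every tree edge $\{p,p+\mathbf e_k\}$, activate type $k$ at $p$.

Call $\eta$ *valid* if it satisfies the active equations and vanishes at the home of $o$. A valid function is constant on each tree, so its values at the homes of the registers form a run. Conversely, every run extends to a valid function, which can be taken to be zero off the trees.

**Step 3: the network.** Put $R=K+|\Lambda|$ and
$$
\tau(p)=K+\sum_{k=1}^{D+2}p_k2^{k-1}.
$$
This maps $\Lambda$ bijectively onto $\{K,\dots,R-1\}$. Define the offset sets $\Delta_k=\{0,2^{k-1}\}$ for $k\le D+2$, $\Delta_{D+3}=\{0,1,2\}$, and $\Delta_k=\{0,1\}$ for $k>D+3$.

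A *line* is a directed path with positions $0,1,\dots$ and edges $t\to t-1$. Take one *data line* and $K$ *mask lines*, each with positions $0,\dots,R-1$. Their nodes are called *cells*. Take also a *collector line* with positions $0,\dots,KR$, whose position $0$ is read by the sensor. For $k=1,\dots,K$, collector position $kR$ receives

- an edge from position $0$ of the $k$-th mask line, and
- for each $\delta\in\Delta_k$, an edge from data position $k+\delta$, whose weight we denote by $c_{k,\delta}$.

The cells fall into three classes.

- The *zero cells* are position $\tau(p)-k$ of mask line $k$, for each active equation of type $k$ at $p$, and the data position $\tau(p)$ for the home $p$ of $o$.
- The *direct cells* are the data positions $\tau(p)$ for the homes $p$ of the secret and the shares.
- All other cells are *hidden*. Let $H$ be their number.

Let $D'=\lceil\log(H+s)\rceil$. Add a graph with $2D'$ layers, each a copy of $\{0,1\}^{D'}$. In the $j$-th transition between layers, $q$ has an edge to $q$ and an edge to the point obtained by flipping the $j$-th coordinate in the list $1,\dots,D',\dots,1$. Join $H$ nodes of the last layer to the hidden cells by a matching. To each direct cell attach a separate new path of $2D'$ edges ending at that cell.

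The *sources* are the nodes of the first layer and the first nodes of these new paths. Let $\mathrm P$ consist of all other nodes, and let $i$ be the source attached to the secret.

The graph is acyclic, and in-degrees are at most five. A data position equals $k+\delta$ with $\delta\in\Delta_k$ for at most three values of $k$ with $\delta\le2$, and for at most one with $\delta>2$. Hence out-degrees are also at most five. Since $R=O(s\log s)$ and $K=O(M+\log s)$, the number of nodes is
$$
O\big(KR\log(KR)\big)=O\big(s(M+\log s)\log^2s\big).
$$

**Step 4: the silent states.** Suppose all weights are nonzero. Run the noise-free system from a state that vanishes on $\mathrm P$. The cells are zero before time $2D'$. At that time they are loaded from the sources, with zero cells receiving zero. Afterwards the data and mask lines only shift.

Let $a_t$ be the weight of the data edge $t\to t-1$, and put $\pi_t=a_1\cdots a_t$, with $\pi_0=1$. Let $\zeta_t$ be $\pi_t$ times the value loaded at data position $t$, and put $\zeta_t=0$ for $t\ge R$. Then, $t$ steps after loading, data position $j$ holds $\zeta_{j+t}/\pi_j$. Let $w_{k,t}$ be the value loaded at position $t$ of mask line $k$.

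The signal sent from the cells to collector position $kR$ at step $t$ is zero for $t\ge R$. For $0\le t<R$, it reaches the sensor at step $t+1+kR$, and these arrival times are distinct for distinct pairs $(k,t)$. The initial state is therefore silent if and only if, for all $1\le k\le K$ and $0\le t<R$,
$$
\zeta_{k+t}-\sum_{\delta\in\Delta_k\setminus\{0\}}\gamma_{k,\delta}\,\zeta_{k+t+\delta}=\kappa_{k,t}\,w_{k,t},
\qquad
\gamma_{k,\delta}=-\frac{c_{k,\delta}\,\pi_k}{c_{k,0}\,\pi_{k+\delta}}. \tag{7}
$$
Here each $\kappa_{k,t}$ is, up to sign, a ratio of products of weights, and so is nonzero.

Put $\rho_k=\gamma_{k,2^{k-1}}$ for $k\le D+2$, and define
$$
\eta(p)=\zeta_{\tau(p)}\prod_{k=1}^{D+2}\rho_k^{\,p_k}. \tag{8}
$$
Suppose type $k$ is active at $p$, and take $t=\tau(p)-k$. Then $w_{k,t}=0$. Multiplying (7) by the product in (8) gives exactly the type $k$ equation in (6), with
$$
\alpha=\frac{\gamma_{D+3,1}}{\rho_1},\qquad
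\beta=\frac{\gamma_{D+3,2}}{\rho_2},\qquad
\xi_j=\frac{\gamma_{k,1}}{\rho_1}=\frac{c_{k,1}\,c_{1,0}\,a_2}{c_{k,0}\,c_{1,1}\,a_{k+1}}\quad(k=D+3+j). \tag{9}
$$
This defines $\boldsymbol\xi(\theta)$. Every silent state that vanishes on $\mathrm P$ thus gives a valid $\eta$, and hence a run. In that run, the secret and each share are nonzero multiples of the initial values of their sources.

**Step 5: proof of (i).** Each $\xi_j$ in (9) involves six weights, which gives the bound $2^{6b}$. Take a set of shares that forces the secret to vanish, and let $\mathrm S$ be the set of their sources. By Step 4, every silent state vanishing on $\mathrm P\cup\mathrm S$ has $x_i=0$. So $\mathbf I(\theta)\le\mu(\boldsymbol\xi(\theta))$.

**Step 6: proof of (ii).** By (9), $\xi_j$ equals $c_{D+3+j,1}$ times a nonzero rational function of weights other than $c_{D+4,1},\dots,c_{K,1}$. Hence the $\xi_j$ are algebraically independent.

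Let $\mathrm S$ be a set of fewer than $\min\{\mu(\boldsymbol\xi(\theta)),s\}$ sources, not containing $i$. Some run has a nonzero secret and vanishes on all shares whose sources lie in $\mathrm S$. Extend it to a valid $\eta$. Define $\zeta$ by (8), with $\zeta_t=0$ for $t<K$, and then define $w$ by (7). These prescribed cell values vanish on all zero cells. It remains to load them from sources that vanish on $\mathrm S$.

Each direct cell is loaded from its own source. The required source value is zero if that source is in $\mathrm S$, and nonzero at $i$.

The first layer contains at least $H$ sources outside $\mathrm S$. Choose $H$ of them. By Lemma 1, vertex-disjoint paths through the layers join them to the hidden cells. Giving weight one to these paths and zero to all other edges makes their $H\times H$ loading matrix a permutation matrix. Its determinant is therefore a nonzero integer polynomial in the weights, and does not vanish at $\theta$. So these $H$ sources can load any values into the hidden cells, with the rest of the first layer set to zero.

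We have found a silent state that vanishes on $\mathrm P\cup\mathrm S$ and is nonzero at $i$. By (2), node $i$ is private. ∎

## Appendix C. Proof of Theorem 2

*Upper bound.* The sum in (3) is at most $(en/l)^l$, so any $b>l\log(en/l)+2\log n$ suffices. For $l\le n/2$ we have $(n/l)^l\ge(n/l)2^{l-1}\ge n$. Hence this threshold is $O(l\log(n/l))$.

*Lower bound.* Let $B\ge2$ be an integer. Take a circuit with one parameter $\xi$ and inputs $u_1,\dots,u_l,v$. Its secret and shares are
$$
\sigma=\sum_{j=1}^lu_j+\xi v,\qquad
\sigma_{j,d,d'}=u_j+B^{j-1}(d-d'\xi)\,v,
$$
for $1\le j\le l$ and integers $d,d'$ with $|d|<B$ and $0\le d'<B$. Computing $B^{j-1}v$, $B^{j-1}\xi v$ and their multiples successively gives size $s=O(lB^2)$.

Choose one share $\sigma_{j,d_j,d_j'}$ for each $j$, and put $p=\sum_jd_jB^{j-1}$ and $q=1+\sum_jd_j'B^{j-1}$. Then
$$
\sigma-\sum_{j=1}^l\sigma_{j,d_j,d_j'}=(q\xi-p)\,v. \tag{10}
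$$
Every pair of integers with $|p|<B^l$ and $1\le q\le B^l$ arises in this way. For such a pair, (10) gives $\mu(p/q)\le l$.

Now let $\xi$ be irrational, and consider at most $l$ shares. If they miss some index $j$, set $u_j=1$ and all other inputs to zero. Otherwise there is exactly one share for each $j$. In that case set $v=1$ and choose the $u_j$ so that these shares vanish. In both cases the chosen shares vanish and the secret does not, in the second case by (10). Thus $\mu(\xi)>l$.

Since $s>l$, Proposition 1 gives an instance with $\mathbf I^g>l$ in which $\mathbf I(\theta)\le l$ for every $b$-bit configuration with $2^{6b}<B^l$. Take $B=\lfloor(n/l)^{1/10}\rfloor$. Because $\log^3n\le(n/l)^{3/4}$, the number of nodes is
$$
O(lB^2\log^3n)=O\big(n\,(n/l)^{-1/20}\big).
$$
This is at most $n$ for large $n$. Therefore $b^*(n,l)\ge\frac16\,l\log B=\Omega(l\log(n/l))$. ∎

## Appendix D. Proof of Theorem 3

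Fix an integer $r\ge2$. Say that a set $Y$ *determines* a point $\mathbf z$ if every real polynomial of total degree at most $r$ that vanishes on $Y$ also vanishes at $\mathbf z$. The proof rests on the next lemma, whose bound is nearly linear in the number of digits and independent of the dimension.

**Lemma 2.** *Let $L\ge2$ be an integer, and let $\mathbf z\in\mathbb Z^d$ satisfy $\|\mathbf z\|<2^L$. Then $\mathbf z$ is determined by a set $Y\subseteq\{-8r,\dots,8r\}^d$ with*
$$
|Y|\le2L\,(4r)^{8+2\log\log(8rL)}.
$$

*Proof.* Let $\mathbf Z(t)$ be a vector of polynomials of degree at most $k-1$. Its composition with a polynomial of degree at most $r$ has degree at most $r(k-1)$. Hence, for every $B$,
$$
\{\mathbf Z(0),\mathbf Z(1),\dots,\mathbf Z(r(k-1))\}\ \text{ determines }\ \mathbf Z(B). \tag{11}
$$
In a determining set, any point may be replaced by a set that determines it. We make such replacements in two phases.

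*Phase 1: curves.* Put $e_0=\lceil\log L\rceil$ and $\lambda=e_0+1+\lceil\log r\rceil$. Then $\lambda\le\log(8rL)$. Say that an integer vector has *class* $e$ if its norm is less than $2^{2^{e+2}\lambda}$. The vector $\mathbf z$ has class $e_0$.

Let $\mathbf v$ have class $e$, where $2\le e\le e_0$. Set
$$
e'=\lceil e/2\rceil,\qquad k=2^{e'+1},\qquad B=2^{k\lambda}.
$$
Then $rk\le2^\lambda$. Also $k^2\ge2^{e+2}$, so $\|\mathbf v\|<B^k$. Expand the absolute value of each coordinate of $\mathbf v$ into $k$ digits in base $B$, and give the digits the sign of that coordinate. This writes $\mathbf v=\mathbf Z(B)$, where $\mathbf Z$ has degree at most $k-1$ and integer coefficient vectors of norm less than $B$. For $0\le t\le r(k-1)$,
$$
\|\mathbf Z(t)\|<B(t+1)^{k-1}\le B(rk)^{k}\le2^{2k\lambda}=2^{2^{e'+2}\lambda}.
$$
By (11), $\mathbf v$ is determined by at most $rk=2r\,2^{e'}$ vectors of class $e'$.

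Starting from $\mathbf z$, the successive classes are $e_j=\lceil e_0/2^j\rceil$. They reach $1$ after $J=\lceil\log e_0\rceil$ rounds, and $e_1+\dots+e_J\le e_0+J$. So $\mathbf z$ is determined by at most $2^{e_0}(4r)^J$ integer vectors of norm less than $2^{8\lambda}$.

*Phase 2: lines.* Let $\mathbf v$ be an integer vector with $\|\mathbf v\|\le h$, where $h\ge1$, and put $B=\lceil\sqrt{rh}\,\rceil$. Division by $B$, rounded towards zero, gives $\mathbf v=\mathbf v'+B\mathbf v''$ with $\|\mathbf v'\|\le B-1$ and $\|\mathbf v''\|\le h/B$. By (11), $\mathbf v$ is determined by the $r+1$ integer vectors $\mathbf v'+t\mathbf v''$ with $t=0,\dots,r$. Their norms are at most $2\sqrt{rh}$.

One round thus turns the norm bound $4r\,2^w$ into $4r\,2^{w/2}$. Starting from $w=8\lambda$, after $J'=\lceil\log(8\lambda)\rceil$ rounds all norms are at most $8r$.

Finally, $J\le J'\le4+\log\lambda$ and $2^{e_0}\le2L$. The total number of points is at most
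$$
2^{e_0}(4r)^J(r+1)^{J'}\le2L\,(4r)^{8+2\log\lambda}.\qquad∎
$$

We now prove the theorem. Fix an integer $a\ge2$ with $2/(a+1)<\varepsilon$. Implied constants below may depend on $a$. Let $M$ be the largest integer with $M^{(a+1)M}\le n$, and put $r=M^a$. For large $n$ we have $2\le M\le\log n$.

*The circuit.* Its inputs are the $g=\binom{r+M}{M}$ coefficients of a form $F$ of degree $r$ in $M+1$ variables. Its shares are the values $F(\mathbf y)$ for $\mathbf y\in\{-8r,\dots,8r\}^{M+1}$. Its secret is $F(1,\xi_1,\dots,\xi_M)$.

To compute the shares, substitute grid values for one variable at a time, storing the coefficients of all the partially evaluated polynomials. Each of the $M+1$ stages produces at most $(17r)^{M+1}$ coefficients. By Horner's rule, each takes at most $r$ additions and $r$ multiplications by an integer of absolute value at most $8r$, hence $O(r^2)$ registers. The secret takes $O(rg)$ further registers. Thus
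$$
M\le g\le s=O\big(Mr^2(17r)^{M+1}\big)=M^{aM}2^{O(M)}.
$$
The instance given by Proposition 1 also has at most $M^{aM}2^{O(M)}$ nodes. For large $n$ this is at most $M^{(a+1)M}\le n$. Add isolated nodes to reach exactly $n$, which changes no exposure number.

*Proof of (i).* Let $\xi_1,\dots,\xi_M$ be algebraically independent. Vanishing at fewer than $g$ grid points imposes fewer than $g$ homogeneous rational linear conditions on $F$. Some nonzero form with rational coefficients satisfies them. For this form, $F(1,\cdot)$ is a nonzero rational polynomial, so $F(1,\boldsymbol\xi)\ne0$. Hence $\mu(\boldsymbol\xi)\ge g$, and Proposition 1(ii) gives
$$
\mathbf I^g\ge g\ge(r/M)^M=M^{(a-1)M}.
$$
Since $n<(M+1)^{(a+1)(M+1)}$, the last quantity is at least $n^{(a-1)/(a+1)-o(1)}$. This exceeds $n^{1-\varepsilon}$ for large $n$.

*Proof of (ii).* Let $\theta$ be a $b$-bit configuration. Write $\xi_j(\theta)=p_j/q_j$ with $|p_j|\le2^{6b}$ and $1\le q_j\le2^{6b}$. Put $q=q_1\cdots q_M$ and $\mathbf z=q\,(1,\boldsymbol\xi(\theta))$. Then $\mathbf z$ is an integer vector with $\|\mathbf z\|\le2^{6Mb}$, and
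$$
F(\mathbf z)=q^rF(1,\boldsymbol\xi(\theta)).
$$
So the shares on any grid set that determines $\mathbf z$ force the secret to vanish. Lemma 2 with $L=7Mb$ and Proposition 1(i) give
$$
\mathbf I(\theta)\le14Mb\,(4r)^{8+2\log\log(56rMb)}.
$$
For $b\le n$ this implies (5), because $M\le\log n$ and $r\le(\log n)^a$. For $b>n$ it shows that $\mathbf I(\theta)$ is finite, so $\mathbf I(\theta)<n<b$. ∎

## Appendix E. Proof of Theorem 4

Start with an instance on $n_0$ nodes, which we call *old*, and an integer $W\ge1$. For each old node $v\notin\mathrm P\cup\{i\}$, add a group of $W$ new nodes, each with an edge to $v$. Add one more new node $i'$, with an edge to $i$. The new instance has protected node $i'$, an empty public set, and at most $(W+1)n_0$ nodes. Write $\mathbf I'$ for its exposure number.

**Lemma 3.** *Let $\theta'$ be a configuration of the new instance with nonzero weights, and let $\theta$ be its restriction to the old edges. Then*
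$$
W\,\mathbf I(\theta)\le\mathbf I'(\theta')\le n_0+W\,\mathbf I(\theta).
$$

*Proof.* Consider an initial state that vanishes on all old nodes. Its noise-free output at time $0$ is zero. At time $1$, the state vanishes on the new nodes and on $\mathrm P$, and each other old node holds the weighted sum of the initial values of its new nodes. The initial state is silent exactly when this state on the old nodes is silent for $\theta$.

For the upper bound, let $\mathrm P\cup\mathrm S$ expose $i$. Disclose all old nodes and the groups attached to $\mathrm S$. A silent state that vanishes on these nodes is zero at node $i$ at time $1$. It is therefore zero at $i'$ initially.

For the lower bound, let $\mathrm S'$ have fewer than $W\,\mathbf I(\theta)$ nodes, with $i'\notin\mathrm S'$. Let $\mathrm S$ consist of the old nodes whose entire groups lie in $\mathrm S'$. Then $|\mathrm S|<\mathbf I(\theta)$, so some silent state $\mathbf x$ of the old network vanishes on $\mathrm P\cup\mathrm S$ and has $x_i\ne0$. We can produce $\mathbf x$ at time $1$ using only $i'$ and one undisclosed member of each group not contained in $\mathrm S'$. This initial state is silent, vanishes on $\mathrm S'$, and is nonzero at $i'$. ∎

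Given $1\le b\le n$, put $W=\lfloor\sqrt{n/b}\rfloor$ and $n_0=\lfloor n/(W+1)\rfloor$. For large $n$,
$$
\sqrt n-2\le n_0\le\sqrt{bn},\qquad Wn_0\ge n/4,\qquad Wb\le\sqrt{bn}.
$$
Apply the construction above to the instance of Theorem 3 with $n_0$ nodes and parameter $\varepsilon/2$. Add isolated nodes to reach $n$. The result is acyclic and has one sensor. By Lemma 3, its generic exposure number is at least
$$
Wn_0^{1-\varepsilon/2}\ge\tfrac14\,n^{1-\varepsilon/2}\ge n^{1-\varepsilon}
$$
for large $n$. At every $b$-bit configuration, its exposure number is at most
$$
n_0+Wb\,(\log n_0)^{C\log\log n_0}\le2\sqrt{bn}\,(\log n)^{C\log\log n}.
$$
Increasing $C$ absorbs the factor $2$. ∎

## References

[1] L. Wang, I. R. Manchester, J. Trumpf and G. Shi, "Initial-value privacy of linear dynamical systems," arXiv:2008.10193, 2020.

[2] S. Pequito, S. Kar, S. Sundaram and A. P. Aguiar, "Design of communication networks for distributed computation with privacy guarantees," *Proc. IEEE Conference on Decision and Control*, 2014.

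[3] Y. Lu and M. Zhu, "On privacy preserving data release of linear dynamic networks," arXiv:1912.07641, 2019.

[4] C.-T. Lin, "Structural controllability," *IEEE Transactions on Automatic Control*, vol. 19, 1974.

[5] S. Sundaram and C. N. Hadjicostis, "Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[6] P. Gopalan, G. Hu, S. Kopparty, S. Saraf, C. Wang and S. Yekhanin, "Maximally recoverable codes for grid-like topologies," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[7] D. Kane, S. Lovett and S. Rao, "The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes," arXiv:1702.05773, 2017.

[8] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, 1979.

[9] K. S. Kedlaya and C. Umans, "Fast polynomial factorization and modular composition," *SIAM Journal on Computing*, vol. 40, 2011.

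[10] V. Bhargava, S. Ghosh, M. Kumar and C. K. Mohapatra, "Fast, algebraic multivariate multipoint evaluation in small characteristic and applications," arXiv:2111.07572, 2021.

[11] A. L. Toom, "The complexity of a scheme of functional elements realizing the multiplication of integers," *Soviet Mathematics Doklady*, 1963.

[12] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[13] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[14] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM*, vol. 27, 1980.
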